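\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Tight bounds for QP-oracle methods]{Tight bounds for QP-oracle methods minimizing\\ a conic quadratic objective over polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many convex quadratic programs (QPs) must be solved to minimize $c'x+\sqrt{x'Qx}$ over a polytope that is accessed only through an exact QP solver. The error allowed is $\eps R$, where $R$ is a known bound on the square root term at an optimal solution. Let $L=\log_2(1/\eps)$. Bisection, as proposed by Atamt\"urk and G\'omez, solves $O(L)$ QPs. We show that this order is optimal as long as the QPs keep the feasible region and have a multiple of $Q$ as their Hessian. A rank-one correction of the Hessian lowers the count to $2\sqrt L+\log_2L+O(1)$, in every dimension and with no nondegeneracy assumption.

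The order $\sqrt L$ cannot be improved, even by randomized methods that use arbitrary convex quadratic objectives, auxiliary variables, equations and homogenization. More generally, suppose that each QP contains one copy of the polytope and up to $m$ further inequalities. Over instances in which the rank of $Q$ is at most a fixed $r\ge2$, the optimal worst-case number of QPs is then $\Theta(\min\{\sqrt L,\,1+L/(m+1)\})$. The lower bounds hold for a single objective in three variables.
\end{abstract}

\maketitle

\section{Introduction}

Let $X\subseteq\R^n$ be a nonempty polytope, let $c\in\R^n$, and let $Q$ be positive semidefinite. We are concerned with the problem
\[
(\mathrm{CO})\qquad f^*=\min\left\{f(x)=c'x+\sqrt{x'Qx}:\ x\in X\right\},
\]
the basic model of mean-risk optimization and of linear optimization with ellipsoidal cost uncertainty. Any positive weight on the square root is absorbed into $Q$.

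Atamt\"urk and G\'omez \cite{AG} reduce CO to a sequence of quadratic programs (QPs) of the form
\begin{equation}\label{eq:AG}
\min\left\{c'x+\frac{x'Qx}{2t}+\frac t2:\ x\in X\right\},
\end{equation}
and they search for $t$ by coordinate descent or by bisection. Their algorithms reach $X$ only through a QP solver. Since the feasible region never changes, each solve can be warm started. Bisection reaches accuracy $\eps$ with $O(L)$ QPs, where $L=\log_2(1/\eps)$. It is natural to ask how much can be saved by a better search, a better quadratic model, or a larger formulation.

Each of these options has received attention. Atamt\"urk, Deck and Jeon \cite{ADJ} apply the search over $t$ to discrete problems, and Xiu, Wang and Palomar \cite{XWP} extend it to general mean-variance objectives. Li, Sun and Yuan \cite{LSY} replace bisection with a locally superlinear secant method in a closely related least-squares problem. Luo and W\"achter \cite{LW} combine Newton models with cutting planes, and prove local quadratic convergence on nondegenerate conic quadratic problems. Ben-Tal and Nemirovski \cite{BN} approximate a second-order cone of fixed dimension by an extended formulation of size $O(L)$, and show that this size is optimal. Vielma et al.\ \cite{VDHL} refine extended formulations dynamically.

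The fast local rates hold in neighborhoods that depend on the instance, so they do not bound the worst-case number of QPs. The lower bound of \cite{BN} concerns one polyhedron chosen in advance. Lower bounds for feasible sets given by an optimization oracle, such as that of Grimmer and Liu \cite{GL}, typically concern linear oracles in high dimension. We know of no earlier uniform bound of order $o(L)$ on the number of QPs over $X$, and of no lower bound for adaptively chosen QPs.

We determine the number of QPs up to constant factors, in the oracle model of Section~\ref{sec:form}.
\begin{itemize}
\item If each QP is over $X$ and its Hessian is a multiple of $Q$, the answer is $\Theta(L)$ (Corollaries~\ref{cor:bis} and~\ref{cor:fixed}). No rule for choosing $t$, or the linear term, beats bisection by more than a constant factor in the worst case.
\item If any convex quadratic objective is allowed, the answer is $\Theta(\sqrt L)$ (Corollaries~\ref{cor:newton} and~\ref{cor:main}). A rank-one correction of \eqref{eq:AG} attains it. In particular, the count $O(\log L)$ suggested by quadratic convergence cannot hold uniformly.
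\item If each QP may also be homogenized and have auxiliary variables, equations and $m$ additional inequalities, the answer for bounded rank is $\Theta(\min\{\sqrt L,1+L/(m+1)\})$ (Corollary~\ref{cor:main}). Thus cuts and extended formulations do not improve the worst-case order until their size exceeds $\sqrt L$.
\end{itemize}
The square root has a simple informal explanation. The norm is linear along rays, and its curvature across a ray is the reciprocal of its value. A QP reveals only a constant number of bits of that value. Once $i$ bits are known, a QP gains about $i$ bits of accuracy, so $N$ QPs give about $N^2$ bits.

Section~\ref{sec:form} describes the model. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:low} proves the lower bounds. Two facts on polynomials are proved in Appendix~\ref{sec:poly}.

\section{Formulation}\label{sec:form}

Write $X=\{x:Ax\le b\}$ and $Q=B'B$, where $B$ has $r=\operatorname{rank}Q$ rows. An algorithm is given $c$, $Q$, a tolerance $0<\eps\le1/4$, and a number $R>0$ such that $t^*:=\|Bx^*\|\le R$ for some optimal solution $x^*$. It must return an \emph{$\eps$-solution}, that is, a point $x\in X$ with $f(x)-f^*\le\eps R$. Norms are Euclidean and arithmetic is exact.

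The algorithm learns about $X$ only by queries. A \emph{fixed-Hessian query} is a problem
\begin{equation}\label{eq:fixed}
\min\left\{a'x+\tfrac\lambda2x'Qx:\ x\in X\right\},\qquad a\in\R^n,\ \lambda\ge0.
\end{equation}
A \emph{query of size $m$} is a problem
\begin{equation}\label{eq:general}
\min\left\{q(x,\tau,z):\ Ax\le\tau b,\ \tau\ge0,\ (x,\tau,z)\in P\right\}.
\end{equation}
Here $q$ is any convex quadratic function, possibly linear, and $z$ has any dimension. The polyhedron $P$ is described by any number of equations and at most $m$ inequalities. With the equation $\tau=1$, every convex QP over $X$ is a query of size zero. Leaving $\tau$ variable permits the projective transformations of Charnes and Cooper \cite{CC}, which are used, for instance, to maximize a Sharpe ratio with one QP.

The \emph{answer} to a query is ``infeasible'', ``unbounded'', or the optimal solution of least norm. Our algorithms work with any optimal solution and use nothing else. In the lower bounds the oracle discloses more. If $\tau>0$, it gives the rows of $(A,b)$ that are active at $x/\tau$. It also gives the shortest initial segment of rows that produces the same answer. These rows suffice to compute an optimal active set, a dual solution, or a certificate of infeasibility.

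The model does not cover methods that read all of $(A,b)$ directly, or that put several copies of $X$ into one QP.

By the optimality conditions of CO, there is a vector $y^*$ with $\|y^*\|\le1$ and $Bx^*=t^*y^*$ such that $x^*$ minimizes $(c+B'y^*)'x$ over $X$. If $t^*>0$, then $\|y^*\|=1$. It follows that
\begin{equation}\label{eq:growth}
f(x)-f^*\ge\|Bx\|-{y^*}'Bx\qquad\text{for all }x\in X.
\end{equation}
For $t>0$, let $x(t)$ solve \eqref{eq:AG} and put $y(t)=Bx(t)/t$. The next statement is essentially Proposition~4 of \cite{AG}.

\begin{proposition}[\textit{Monotonicity}]\label{prop:sign}
If $\|y(t)\|>1$, then $t^*>t$. If $\|y(t)\|<1$, then $t^*<t$. If $\|y(t)\|\le1$, then $f(x(t))-f^*\le t\|y(t)\|(1-\|y(t)\|)$.
\end{proposition}
\begin{proof}
Let $y=y(t)$. The point $x(t)$ minimizes $(c+B'y)'x$ over $X$. Together with the same property of $x^*$, this gives $(y-y^*)'(ty-t^*y^*)\le0$. Since $y'y^*\le\|y\|$ and $t^*\|y^*\|^2=t^*$, we get $(\|y\|-1)(t\|y\|-t^*)\le0$, which proves the first two claims. If $\|y\|\le1$, then $f^*\ge(c+B'y)'x(t)$, which proves the third.
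\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Bisection}

All our algorithms begin with the bisection of \cite{AG}, carried out on a logarithmic scale.

\begin{proposition}[\textit{Bracketing}]\label{prop:bracket}
Let $w>0$. With at most $1+\max\{0,\lceil\log_2(L/w)\rceil\}$ problems \eqref{eq:AG}, one finds either an $\eps$-solution or numbers $0<t_{\min}\le t^*\le t_{\max}\le R$ with $t_{\max}\le2^wt_{\min}$.
\end{proposition}
\begin{proof}
We use Proposition~\ref{prop:sign}. If $\|y(\eps R)\|\le1$, then $x(\eps R)$ is an $\eps$-solution. Otherwise start from $[\eps R,R]$ and repeatedly query $t=\sqrt{t_{\min}t_{\max}}$. If $\|y(t)\|=1$, then $x(t)$ is optimal. If not, we halve $\log_2(t_{\max}/t_{\min})$, whose initial value is $L$.
\end{proof}

For $w\le1$ we have $2^w\le1+w$, so $t=t_{\min}$ satisfies $|t^*-t|\le wt$.

\begin{corollary}\label{cor:bis}
An $\eps$-solution can be found with $\lceil L/2+\log_2L\rceil+2$ fixed-Hessian queries.
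\end{corollary}
\begin{proof}
Take $w=\sqrt\eps$ and $t=t_{\min}$. The objective of \eqref{eq:AG} majorizes $f$. Evaluating it at $x^*$ gives $f(x(t))-f^*\le(t^*-t)^2/(2t)\le\eps R$.
\end{proof}

\begin{remark}
Coordinate descent, $t_{i+1}=\|Bx(t_i)\|$, can be exponentially slower. Let $X=[0,1]$, $Q=1$, $c=4\eps-1$ and $t_0=R=1$. The error after $i$ QPs is $4\eps(1-4\eps)^i$, which exceeds $\eps$ for all $i\le1/(8\eps)$.
\end{remark}

\subsection{Rank-one corrections}

For a unit vector $u\in\R^r$ and $0<\alpha\le1$, consider the convex QP
\begin{equation}\label{eq:newton}
\min\left\{c'x+\frac{x'Qx}{2t}+\frac t2-\frac{1-\alpha}{2t}(u'Bx-t)^2:\ x\in X\right\}.
\end{equation}
For $\alpha=1$ this is \eqref{eq:AG}. For $\alpha=0$ it would be the Newton model of $f$ at $Bx=tu$. Damping a singular Newton model by a term that shrinks with the error is a familiar device; see, e.g., \cite{LFQY}. Algorithm~\ref{alg:newton} stops the bisection early, freezes $t$, and decreases $\alpha$ on a fixed schedule.

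\begin{algorithm}[h]
\caption{Bisection with rank-one corrections.}\label{alg:newton}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require QP oracle for $X$; $c$; $Q=B'B$; $R$; $\eps$
\Ensure An $\eps$-solution
\State $k\gets\lceil\sqrt L\,\rceil$, \ $w\gets2^{-k-5}$
\State apply Proposition~\ref{prop:bracket}, and stop if it finds an $\eps$-solution
\State $t\gets t_{\min}$, \ $\alpha\gets1$, \ $u\gets$ any unit vector
\For{$i=1,\dots,k$}
\State $x_i\gets$ an optimal solution of \eqref{eq:newton}
\State $u\gets Bx_i/\|Bx_i\|$, \ $\alpha\gets2^{-k}\alpha$
\EndFor
\State \Return $x_k$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\textit{Contraction}]\label{prop:step}
Suppose that $0<w\le2^{-7}$, $|t^*-t|\le wt$ and $\|u-y^*\|^2\le\alpha w$. Then every optimal solution $x$ of \eqref{eq:newton} has $Bx\ne0$ and satisfies
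\[
f(x)-f^*\le10\alpha w^2t,\qquad\left\|\frac{Bx}{\|Bx\|}-y^*\right\|^2\le32\alpha w^2.
\]
\end{proposition}
\begin{proof}
Scale $X$ so that $t=1$. Put $\Delta=\alpha w\le w$, $s=u'Bx$ and $v=Bx-su$. The objective of \eqref{eq:newton} equals $f+e$, where
\[
e(x)=s+\tfrac12\|v\|^2-\|Bx\|+\tfrac\alpha2(s-1)^2.
\]
For $s>0$ we have
\begin{equation}\label{eq:sandwich}
\frac{\|v\|^2}{2\|Bx\|}\le\|Bx\|-s\le\frac{\|v\|^2}{2s}.
\end{equation}
At $x^*$ we have $\|v\|^2\le{t^*}^2\Delta$ and $s=t^*(1-\|u-y^*\|^2/2)$, so $|s-1|\le3w/2$. By \eqref{eq:sandwich},
\[
e(x^*)\le\tfrac12t^*w\Delta+\tfrac98w\Delta\le2w\Delta.
\]
Define
\[
C=\{x\in X:(f+e)(x)\le(f+e)(x^*)\},\qquad D=\{x:|s-1|\le9w,\ \|v\|^2\le4\Delta\}.
\]
Both sets contain $x^*$. Let $x\in C\cap D$ and $\sigma=|s-1|/w$. Then $s\ge0.9$, and \eqref{eq:sandwich} gives $e(x)\ge w\Delta(\sigma^2/2-4\sigma)$. Therefore
\[
0\le f(x)-f^*\le w\Delta\,(2+4\sigma-\sigma^2/2)\le10w\Delta.
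\]
The middle expression is negative at $\sigma=9$, so $\sigma<9$.

Let $u^+=Bx/\|Bx\|$. The right side of \eqref{eq:growth} equals $\|Bx\|\,\|u^+-y^*\|^2/2$. Hence $\|u^+-y^*\|^2\le32w\Delta\le\Delta/4$. By \eqref{eq:sandwich}, $\|Bx\|\le1+12w\le1.1$, and so
\[
\|v\|\le\|Bx\|\,\|u^+-u\|\le1.1\cdot1.5\sqrt\Delta<2\sqrt\Delta.
\]
Thus every point of $C\cap D$ satisfies both inequalities defining $D$ strictly. As $C$ is convex and meets $D$, it is contained in $D$. The estimates above therefore hold on all of $C$, which contains the optimal solutions of \eqref{eq:newton}.
\end{proof}

\begin{corollary}\label{cor:newton}
Algorithm~\ref{alg:newton} finds an $\eps$-solution with at most $2\lceil\sqrt L\,\rceil+\lceil\log_2L\rceil+6$ convex QPs, all with feasible region $X$.
\end{corollary}
\begin{proof}
The bisection uses at most $k+\lceil\log_2L\rceil+6$ QPs, and $w\le2^{-7}$ because $k\ge2$. For $i=1$, problem \eqref{eq:newton} does not depend on $u$, so Proposition~\ref{prop:step} applies with $u=y^*$. Since $32w=2^{-k}$, it applies to every later iteration by induction. In the last iteration $\alpha=2^{-k(k-1)}$, and the error is at most $10\alpha w^2R\le2^{-k^2}R\le\eps R$.
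\end{proof}

As in \cite{AG}, each solution is a feasible starting point for the next QP.

\subsection{Extended formulations}

We use the following theorem of Ben-Tal and Nemirovski \cite{BN}. For $0<\delta\le1/2$, there is a cone $C_\delta\subseteq\R^d\times\R$ that is the projection of a system of $O(d\log(1/\delta))$ linear inequalities and satisfies
\[
\{(\xi,\xi_0):\|\xi\|\le\xi_0\}\subseteq C_\delta\subseteq\{(\xi,\xi_0):\|\xi\|\le(1+\delta)\xi_0\}.
\]
We apply it repeatedly. Each time, a standard automorphism of the second-order cone concentrates the accuracy near the current direction.

\begin{proposition}[\textit{Rescaled approximations}]\label{prop:lp}
For every integer $k\ge1$, an $\eps$-solution can be found with $2\lceil L/k\rceil+1$ queries of size $O(rk)$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:bracket} with $w=k$, at a cost of at most $1+\lceil L/k\rceil$ queries. Scale so that $t_{\max}=1$. Then $\lambda:=2^{-k}\le t^*\le1\le R$. Put $\delta=\lambda^3/3$.

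Suppose that we have a unit vector $u$ and $\Delta>0$ with $t^*-u'Bx^*\le\Delta$. Initially this holds for any $u$ with $\Delta=2$. Define $s$ and $v$ as before. For a new variable $t$, let $a_1=(t-s)/\Delta$ and $a_2=(t+s)/2$. Minimize $c'x+t$ subject to
\[
x\in X,\quad t\ge\lambda,\quad a_1+a_2\le2,\quad\big((\sqrt{2/\Delta}\,v,\ a_1-a_2),\ a_1+a_2\big)\in C_\delta.
\]
This linear program is a query of size $O(rk)$. Observe that
\[
\tfrac2\Delta\|v\|^2+(a_1-a_2)^2-(a_1+a_2)^2=\tfrac2\Delta\left(\|Bx\|^2-t^2\right).
\]
At $(x^*,t^*)$ we have $a_1,a_2\in[0,1]$, so this point is feasible. An optimal $(x,t)$ therefore satisfies $0\le f(x)-f^*\le\|Bx\|-t$, and in particular $\|Bx\|\ge t\ge\lambda$. The identity also gives $\|Bx\|^2-t^2\le6\delta\Delta$. Hence
\[
f(x)-f^*\le3\delta\Delta/\lambda=\lambda^2\Delta.
\]
For $u^+=Bx/\|Bx\|$, inequality \eqref{eq:growth} yields $t^*-{u^+}'Bx^*=t^*(1-{u^+}'y^*)\le\lambda\Delta$. We may thus repeat the step with $(u^+,\lambda\Delta)$. After $j=\lceil L/k\rceil$ linear programs, the error is at most $2\lambda^{j+1}\le\eps$.
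\end{proof}

\section{Lower bounds}\label{sec:low}

Throughout this section $n=3$, $R=2$ and
\begin{equation}\label{eq:hard}
f(x)=x_3+\sqrt{x_1^2+x_2^2}.
\end{equation}
The argument follows the resisting oracles of Nemirovski and Yudin \cite{NY}, with random instances as in Yao \cite{Yao}. We build $X$ by repeatedly cutting off its optimal vertex with a flatter pyramid. A query makes little progress if its answer misses the tip of the next pyramid. The main task is to show that this happens with constant probability, even when the tip is fairly large.

\subsection{Hard instances}

A \emph{pyramid} has parameters $(\rho,\theta,\gamma,w,\beta)$, where $|\rho-1|\le0.01$ and $0<\beta\le w\le0.01$. They define the affine functions
\begin{gather*}
s=x_1\cos\theta+x_2\sin\theta,\qquad v=-x_1\sin\theta+x_2\cos\theta,\qquad h=x_3+s-\gamma,\\
\sigma=(s-\rho)/w,\qquad\nu=v/\beta,\qquad\zeta=h/\beta^2.
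\end{gather*}
Note that $f=\gamma+h+\sqrt{s^2+v^2}-s$. The pyramid and its \emph{tip} are
\[
\Pi=\{x:|\sigma|+|\nu|\le\zeta\},\qquad T=\{x\in\Pi:\zeta<1\}.
\]

A \emph{child} $\hat\Pi$ of $\Pi$ is specified by numbers $\sigma_0\in\{-\frac18,\frac18\}$, $\mu\in[0,\frac18]$, $\kappa\in[\frac12,\frac58]$ and $0<\eta\le0.01$. With $\vartheta=2\arctan(\beta\mu/2)$, its parameters are
\[
\hat\rho=\rho+w\sigma_0,\quad\hat\theta=\theta+\vartheta,\quad\hat\gamma=\gamma+\beta^2\kappa,\quad\hat w=w/100,\quad\hat\beta=\eta\beta.
\]
Hats always refer to the child. We have $0\le\sin\vartheta\le\beta/8$, $1-\cos\vartheta\le\beta^2/128$, and
\begin{equation}\label{eq:rotate}
\hat s=s\cos\vartheta+v\sin\vartheta,\quad\hat v=-s\sin\vartheta+v\cos\vartheta,\quad\hat h=h+(\hat s-s)-\beta^2\kappa.
\end{equation}

\begin{proposition}[\textit{Nesting}]\label{prop:nest}
Every child satisfies $\hat T\subseteq\operatorname{int}T$ and $\Pi\setminus T\subseteq\operatorname{int}\hat\Pi$. On $\hat T$ we have $|\sigma-\sigma_0|\le0.015$ and $f\le\gamma+\frac23\beta^2$. On $\Pi\setminus T$ we have $f\ge\gamma+\beta^2$.
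\end{proposition}
\begin{proof}
Let $x\in\hat T$. Then $|\hat s-\hat\rho|\le w/100$, $|\hat v|\le\beta/100$ and $0\le\hat h\le10^{-4}\beta^2$. Inverting the rotation in \eqref{eq:rotate} gives
\[
|s-\hat s|\le\frac{1.02\beta^2}{128}+\frac{\beta^2}{800}\le\frac{\beta^2}{100},\qquad|\nu|\le\frac{1.02}8+0.01\le0.14.
\]
Hence $|\sigma-\sigma_0|\le0.015$ and $|\zeta-\kappa|\le0.02$, so that $|\sigma|+|\nu|\le0.28<\zeta<1$. Moreover, $f-\gamma\le h+v^2/(2s)\le\frac23\beta^2$.

Now let $x\in\Pi\setminus T$, so that $\zeta\ge1$ and $f\ge\gamma+h\ge\gamma+\beta^2$. Since $|s|\le1.02\zeta$ and $|v|\le\beta\zeta$, equation \eqref{eq:rotate} gives
\[
|\hat s-s|\le0.14\beta^2\zeta,\qquad|\hat s-\hat\rho|\le2w\zeta,\qquad|\hat v|\le2\beta\zeta.
\]
Therefore
\[
\frac{\hat\beta^2}{\hat w}|\hat s-\hat\rho|+\hat\beta|\hat v|\le0.04\beta^2\zeta<\left(1-0.14-\tfrac58\right)\beta^2\zeta\le\hat h,
\]
which says that $x\in\operatorname{int}\hat\Pi$.
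\end{proof}

We arrange pyramids in an infinite tree. The root $\Pi_0$ has $(\rho,\theta,\gamma,w)=(1,0,0,0.01)$. Each node has finitely many children, half of them with each sign of $\sigma_0$. At depth $j$ we have $w=w_j=100^{-j-1}$, so $|\rho-1|\le0.01$ throughout. The value $\beta=\beta_j$ will also depend only on $j$. A path $\Pi_0,\Pi_1,\dots$ defines the polytopes
\[
X_0=\{x\in\Pi_0:\zeta\le1\},\qquad X_{j+1}=X_j\cap\Pi_{j+1}.
\]
The $4j+5$ rows of $X_j$ are listed in the order in which they are added. They are rational in both trees used below, because $\sin\vartheta$ and $\cos\vartheta$ are rational functions of $\beta\mu$. On $X_0$ we have $-2<x_3<0$ and $x_1^2+x_2^2<R^2$.

Induction with Proposition~\ref{prop:nest} shows that $T_j\subseteq X_j$. It also gives two properties for every $k>j$ and $x\in X_j\setminus T_j$:
\begin{gather}
x\text{ strictly satisfies all rows of }\Pi_{j+1},\dots,\Pi_k,\label{eq:persist}\\
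f(x)-\min_{X_k}f\ge\beta_j^2/3.\label{eq:gap}
\end{gather}
For \eqref{eq:gap}, compare $x$ with any point of $T_k\subseteq T_{j+1}$.

\subsection{From one query to many}

A node at depth $j$ \emph{settles} a query if the answer on $X_j$ is ``infeasible'', or has $\tau=0$, or has $x/\tau\notin T_j$. If $\tau=0$, then $x=0$, since $X_j$ is bounded. By this observation and \eqref{eq:persist}, a settled query has the same answer and discloses the same rows on every descendant $X_k$.

\begin{proposition}[\textit{Progress}]\label{prop:game}
Fix one of the two classes of queries, \eqref{eq:fixed} or \eqref{eq:general} with a given $m$. Suppose that, at every node, each query that is not unbounded there is settled by at least a quarter of the children. If a randomized algorithm makes at most $N$ queries and returns an $\eps$-solution with probability at least $2/3$ on every polytope of depth $k=16N+8$, then $\eps\ge\beta_k^2/6$.
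\end{proposition}
\begin{proof}
We run the algorithm while drawing a path from the root, choosing each child uniformly. To \emph{process} a query that is not unbounded on the current polytope, we extend the path until a new node settles the query. We then answer it on that node. Given the past, each extension succeeds with probability at least $1/4$.

Suppose that a query \eqref{eq:general} is unbounded on the current polytope. A feasible convex QP with Hessian $H$ and linear term $a$ is unbounded exactly when it has a recession direction $d$ with $Hd=0$ and $a'd=-1$ \cite{Eaves}. Finding such a $d$ is a query of size $m$ with objective zero, and we process this query first. If it is infeasible, then the original query is no longer unbounded, and we process it. If it is feasible, then $d$ remains valid on all descendants. We then process the original constraints with objective zero, which decides between ``unbounded'' and ``infeasible''. An answer ``unbounded'' discloses no rows.

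Finally, we extend the path until the output of the algorithm lies outside the tip of a new node. Tips of children with opposite $\sigma_0$ are disjoint, so each extension succeeds with probability at least $1/2$.

The depth $J$ reached has expectation at most $4(2N+1)=k/2$. Hence $J<k$ with probability at least $1/2$. In that event, continue the path at random to depth $k$. The simulated run is the true run on $X_k$. The output lies outside $T_J$, so by \eqref{eq:gap} it is infeasible or has error at least $\beta_k^2/3$. By averaging, this happens with probability at least $1/2$ on some fixed $X_k$. Hence $\eps R\ge\beta_k^2/3$.
\end{proof}

\subsection{Fixed Hessian}

Take $\beta_0=0.01$ and $\eta=0.01$, so that $\beta_j=w_j$. Give each node the four children with $\sigma_0=\pm\frac18$, $\mu\in\{0,\frac18\}$ and $\kappa=\frac12$.

\begin{proposition}\label{prop:four}
At every node of this tree, each fixed-Hessian query is settled by at least one of the four children.
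\end{proposition}
\begin{proof}
Suppose not. Then the answer $x$ for each child lies in $\hat T\subseteq\operatorname{int}X_j$, so it minimizes the objective of \eqref{eq:fixed} over $\hat\Pi$. Let a bar denote the first two coordinates, and let $\hat u=(\cos\hat\theta,\sin\hat\theta)$. Since $\hat w=\hat\beta=\beta/100$, the optimality conditions and $x\in\hat T$ give $a_3\ge0$ and
\[
\lambda\bar x+\bar a=a_3(\hat u+e),\qquad\|e\|\le0.015\beta,\qquad\|\bar x-\hat\rho\hat u\|\le0.01\beta.
\]

If $a_3>0$, scale the objective so that $a_3=1$. Two children with the same $\mu$ have the same $\hat u$, and their points $\bar x$ are at least $0.23\beta$ apart. Hence $\lambda\le0.03/0.23$. For two children with the same $\sigma_0$, the vectors $\hat u$ are between $0.12\beta$ and $0.125\beta$ apart, so their points $\bar x$ are at most $0.15\beta$ apart. Hence $\lambda\ge0.09/0.15$, a contradiction.

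If $a_3=0$, then $\lambda\bar x+\bar a$ vanishes at two distinct points, so the objective is zero. The answer is then a point of least norm of $\hat\Pi$. This is impossible, because $x_3<0$ and increasing $x_3$ preserves membership in $\hat\Pi$.
\end{proof}

Propositions~\ref{prop:game} and~\ref{prop:four}, with $\beta_k=100^{-k-1}$, give the first lower bound.

\begin{corollary}[Optimality of bisection]\label{cor:fixed}
A randomized algorithm that uses only fixed-Hessian queries, and finds an $\eps$-solution for \eqref{eq:hard} with probability at least $2/3$ on every instance, needs $\Omega(L)$ queries in the worst case.
\end{corollary}

\subsection{General queries}

Fix $m\ge0$ and put $M=36\cdot2^m$. Let $K$ be a sufficiently large integer, independent of all other parameters. Set
\[
\eta_j=(w_j/M)^K,\qquad\beta_0=\eta_0.
\]
A node at depth $j$ has the $2M^2$ children given by
\[
\eta=\eta_j,\qquad\sigma_0=\pm\tfrac18,\qquad\mu,\ \kappa-\tfrac12\in\left\{\tfrac i{8M}:i=1,\dots,M\right\}.
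\]
Since $\beta_{j+1}=\eta_j\beta_j\le\eta_j\beta_0\le\eta_{j+1}$, we have $\beta_j\le\eta_j$ for all $j$. Moreover,
\begin{equation}\label{eq:beta}
\log(1/\beta_k)=O\big((k+1)(k+m+1)\big).
\end{equation}

In the coordinates $(s,\nu,\zeta)$ of a node, the function $(f-\gamma)/\beta^2$ is close to $F=\zeta+\nu^2/(2s)$ on the tip. Define
\[
\Phi(\varrho,\mu,\kappa)=\left(\varrho,\ \mu\varrho,\ \kappa-\tfrac12\mu^2\varrho\right),\qquad g(\mu)=\left(-\tfrac12\mu^2,\ \mu,\ 1\right).
\]
At the point $\Phi(\varrho,\mu,\kappa)$ we have $F=\kappa$ and $\nabla F=g(\mu)$. We show that a query settled by few children would yield a ratio $\varphi/\ell^2$, with $\varphi$ quadratic and $\ell$ affine, whose level surfaces nearly agree with those of $F$. The results of Appendix~\ref{sec:poly} rule this out.

\begin{proposition}\label{prop:key}
At every node of this tree, each query of size $m$ that is not unbounded there is settled by at least a quarter of the children.
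\end{proposition}
\begin{proof}
Fix a node, with polytope $X_j$, and drop the index from $w$, $\beta$ and $\eta$. All constants in $O(\cdot)$ are absolute and independent of $K$. The ratio $\eta/w$ is uniformly as small as we wish when $K$ is large.

The least-norm solution of a convex QP is the limit, as $\delta\downarrow0$, of the solutions obtained after adding $\delta\|\cdot\|^2$ to the objective. Failing to settle a query is the open condition $\tau>0$, $\hat\zeta(x/\tau)<1$. As there are finitely many children, we may assume that $q$ is strictly convex.

Call a pair $(\mu,\kappa)$ \emph{open} if neither of its two children settles the query. It suffices to show that at most $M^2/2$ pairs are open.

\smallskip
\emph{Step 1: interpolating between two children.}
Let $(\mu,\kappa)$ be open. Its children $\Pi_\pm$ share the functions $\hat s,\hat\nu,\hat\zeta$ and have radii $\rho_\pm=\rho\pm w/8$. Write their answers as $\omega_\pm=(\tau_\pm p_\pm,\tau_\pm,z_\pm)$, where $\tau_\pm>0$ and $p_\pm\in T_\pm$. For each of the $M$ values $\varrho=\rho+iw/(16M)$, $i=1,\dots,M$, consider the auxiliary polyhedron
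\[
W=\left\{x:\left(1+\frac1\eta\right)\frac{|\hat s-\varrho|}{\hat w}+2|\hat\nu|\le\hat\zeta+1\right\}.
\]
The segment $[p_-,p_+]$ contains a point with $\hat s=\varrho$. This point has $|\hat\nu|\le\hat\zeta<1$, so it lies in $X_j\cap W$. Consequently, a convex combination of $\omega_-$ and $\omega_+$ is feasible for the query on $X_j\cap W$.

Let $\omega=(x,\tau,z)$ be the answer on $X_j\cap W$. Then $q(\omega)\le\max\{q(\omega_-),q(\omega_+)\}$. Suppose that the maximum is $q(\omega_+)$; the other case is identical. If $\omega$ is feasible for the query on $X_j\cap\Pi_+$, then $\omega=\omega_+$ by strict convexity. It follows that $\tau>0$, and that $p=x/\tau$ either equals $p_+$ or lies outside $\Pi_+$. In both cases, since $|\varrho-\rho_\pm|\le19\hat w$, the point $p$ satisfies
\[
\hat\zeta\le20+|\hat s-\varrho|/\hat w+|\hat\nu|.
\]
Combining this with $p\in W$ gives
\[
\frac{|\hat s-\varrho|}{\eta\hat w}+|\hat\nu|\le21,\qquad-1\le\hat\zeta\le41.
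\]
Thus $\hat s=\varrho+O(\eta)$, $\hat v=O(\eta\beta)$ and $\hat h=O(\eta\beta^2)$ at $p$. As $\beta\le\eta$, we also have
\begin{equation}\label{eq:angle}
\frac{\sin\vartheta}\beta=\mu+O(\eta),\qquad\frac{1-\cos\vartheta}{\beta^2}=\frac{\mu^2}2+O(\eta).
\end{equation}
From now on, points and gradients are written in the coordinates $(s,\nu,\zeta)$. Inverting \eqref{eq:rotate} yields
\begin{equation}\label{eq:position}
p=\Phi(\varrho,\mu,\kappa)+O(\eta).
\end{equation}
For small $\eta/w$, this implies $p\in\operatorname{int}T\subseteq\operatorname{int}X_j$.

Every normal vector to $W$ is a multiple of the gradient of $(\hat h+e_1\hat s+e_2\hat v)/\beta^2$, for some $|e_1|\le200\eta\beta^2/w$ and $|e_2|\le2\eta\beta$. By \eqref{eq:rotate} and \eqref{eq:angle}, we have $\nabla\hat h/\beta^2=g(\mu)+O(\eta)$, $\nabla\hat s=O(1)$ and $\nabla\hat v=O(\beta)$. Hence every normal vector to $W$ is a multiple of a vector
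\begin{equation}\label{eq:normal}
g(\mu)+O(\eta/w).
\end{equation}

\smallskip
\emph{Step 2: one polynomial for each active set.}
Label the triple $(\varrho,\mu,\kappa)$ with the set $I$ of inequalities of $P$ that are tight at $\omega$. There are at most $2^m$ labels. By convexity, $\omega$ remains optimal if we turn the inequalities in $I$ into equations and delete the other inequalities of $P$.

Let $S_I\subseteq\R^4$ be the projection onto $(x,\tau)$ of the resulting affine space. Minimizing $q$ over $z$ gives a strictly convex quadratic function $q_I$ on $S_I$. Both objects depend only on $I$. The point $\tau(p,1)$ minimizes $q_I$ over the intersection of $S_I$ with the cone over $(X_j\cap W)\times\{1\}$. There are three cases.
\begin{enumerate}
\item[(a)] $S_I$ lies in a proper linear subspace. Then a nonzero linear form $\ell$ vanishes on $S_I$, and $\ell(p,1)=0$.
\item[(b)] $S_I=\{\ell=1\}$ for a linear form $\ell$. On $S_I$, the function $q_I$ agrees with a quadratic form $\varphi$. We have $\ell(p,1)>0$. The value of $q_I$ on the ray through a nearby point $(\tilde p,1)$ is $\varphi(\tilde p,1)/\ell(\tilde p,1)^2$.
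\item[(c)] $S_I=\R^4$. Up to a constant, $q_I=\varphi-2\ell$ with $\varphi$ positive definite and $\ell$ linear. Since $\tau>0$ is optimal on its ray, $\ell(p,1)>0$. The minimum on the ray through a nearby point $(\tilde p,1)$ is $-\ell(\tilde p,1)^2/\varphi(\tilde p,1)$.
\end{enumerate}
Set the last argument to $1$, and regard $\ell$ and $\varphi$ as polynomials in $(s,\nu,\zeta)$. We measure polynomials by the Euclidean norm of their coefficients.

In case (a), normalize $\|\ell\|=1$ and put $E_I=\ell\circ\Phi$.

In cases (b) and (c), the point $p$ is a local minimizer of $\varphi/\ell^2$ over $W$. By strict convexity, $\varphi$ is not a multiple of $\ell^2$. Subtracting a multiple of $\ell^2$ from $\varphi$ and scaling by positive numbers, we may assume that
\begin{equation}\label{eq:normalize}
\|\ell\|=\|\varphi\|=1,\qquad\varphi\perp\ell^2.
\end{equation}
Using the cross product in $\R^3$, put
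\begin{equation}\label{eq:E}
G=\ell\nabla\varphi-2\varphi\nabla\ell,\qquad E_I(\varrho,\mu,\kappa)=G(\Phi(\varrho,\mu,\kappa))\times g(\mu).
\end{equation}
Since $G=\ell^3\nabla(\varphi/\ell^2)$, local optimality makes $G(p)$ a multiple of a vector \eqref{eq:normal}. By \eqref{eq:normalize}, $G$ and its derivatives are $O(1)$ near $p$. Hence $G(p)\times g(\mu)=O(\eta/w)$.

In all three cases, \eqref{eq:position} now gives
\begin{equation}\label{eq:small}
E_I(\varrho,\mu,\kappa)=O(\eta/w)\qquad\text{for every triple with label }I.
\end{equation}

\smallskip
\emph{Step 3: counting.}
The polynomial $E_I$ has degree at most $6$ in each variable. By Proposition~\ref{prop:pencil}, $\|E_I\|\ge c_0$ for an absolute constant $c_0>0$. The triples lie in an $M\times M\times M$ grid in $[0,2]^3$ with spacing at least $w/(16M)$. If more than $18M^2$ of them had label $I$, then \eqref{eq:small} and Proposition~\ref{prop:grid} would give
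\[
c_0\le\|E_I\|=O\big((M/w)^{18}\eta/w\big)=O\big((w/M)^{K-19}\big).
\]
This is false for large $K$, since $w/M\le1/3600$. Each open pair contributes $M$ triples. The number of open pairs is therefore at most $2^m\cdot18M=M^2/2$.
\end{proof}

\begin{corollary}[Optimal number of QPs]\label{cor:main}
Suppose that a randomized algorithm makes at most $N$ queries of size $m$, and finds an $\eps$-solution for \eqref{eq:hard} with probability at least $2/3$ on every instance. Then
\begin{equation}\label{eq:tradeoff}
(N+1)(N+m+1)=\Omega(L).
\end{equation}
Consequently, for each fixed $r\ge2$, the optimal worst-case number of queries of size $m$ over instances of CO with $\operatorname{rank}Q\le r$ is
\[
\Theta\left(\min\left\{\sqrt L,\ 1+\frac L{m+1}\right\}\right).
\]
For $m=O(\sqrt L)$, it is $\Theta(\sqrt L)$ with no restriction on the rank.
\end{corollary}
\begin{proof}
Propositions~\ref{prop:game} and~\ref{prop:key} give $\eps\ge\beta_k^2/6$ for $k=16N+8$. With \eqref{eq:beta}, this proves \eqref{eq:tradeoff}. Also $N\ge1$, since an algorithm without queries cannot succeed with probability $2/3$ on each of two disjoint polytopes. These two facts give the stated lower bounds. The upper bounds are Corollary~\ref{cor:newton} and, when $m$ exceeds a constant multiple of $r$, Proposition~\ref{prop:lp} with $k=\Theta(m/r)$.
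\end{proof}

\begin{remark}
Bound \eqref{eq:tradeoff} also holds for the positive definite matrix $Q=\operatorname{diag}(1,1,\eps^2)$. Indeed, the class \eqref{eq:general} does not depend on $Q$, and this change increases $f$ by at most $2\eps$ on $X_0$.
\end{remark}

\begin{remark}
The hard polytopes have $O(N)$ facets and depend on $N$. There is thus no conflict with superlinear or quadratic convergence on a fixed instance, as in \cite{LSY,LW}.
\end{remark}

\section{Conclusions}

For methods that reach the feasible region only through a QP solver, bisection has the optimal order $\log(1/\eps)$ as long as the QPs are over $X$ and the Hessian stays proportional to $Q$. One rank-one correction per QP reduces the order to $\sqrt{\log(1/\eps)}$. Randomization, homogenization and extended formulations of size $O(\sqrt{\log(1/\eps)})$ cannot reduce it further.

These bounds count QPs rather than simplex pivots. The gain of Algorithm~\ref{alg:newton} is asymptotic, and we have not tested it computationally. We also leave open the dependence on the rank of $Q$ for larger extended formulations.

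\appendix

\section{Two facts on polynomials}\label{sec:poly}

\begin{proposition}\label{prop:pencil}
There is an absolute constant $c_0>0$ with the following two properties. First, $\|\ell\circ\Phi\|\ge c_0$ for every affine $\ell$ with $\|\ell\|=1$. Second, if $\ell$ is affine, $\varphi$ has degree at most two, and \eqref{eq:normalize} holds, then the polynomial map $E_I$ in \eqref{eq:E} has norm at least $c_0$.
\end{proposition}
\begin{proof}
Both families are compact, so it suffices to show that no member is identically zero. For $\ell\circ\Phi$ this holds because the image of $\Phi$ contains the half-space $s>0$.

Suppose that $E_I$ in \eqref{eq:E} is identically zero. Then $\nabla(\varphi/\ell^2)$ is a multiple of $\nabla F$ wherever $s>0$ and $\ell\ne0$. For $\kappa=0,1$, the surface $F=\kappa$ is not planar, so it has a connected open piece on which $s>0$ and $\ell\ne0$. On this piece $\varphi/\ell^2$ equals a constant $c_\kappa$.

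The nonzero polynomial $\varphi-c_\kappa\ell^2$ therefore vanishes identically under the substitution $\zeta=\kappa-\nu^2/(2s)$. It has degree at most two. Comparing coefficients shows that it is a constant multiple of
\[
\psi_\kappa=(\zeta-\kappa)s+\nu^2/2.
\]
Thus the independent polynomials $\psi_0$ and $\psi_1$ span the same space as $\varphi$ and $\ell^2$. In particular,
\[
\ell^2=a_1(\zeta s+\nu^2/2)+a_2s
\]
for some $a_1,a_2$. The right side contains neither $s^2$ nor $\zeta^2$, so $\ell$ depends only on $\nu$. This forces $a_1=a_2=0$, contradicting $\ell\ne0$.
\end{proof}

The second fact is a quantitative form of the Schwartz--Zippel lemma \cite{Schwartz}.

\begin{proposition}\label{prop:grid}
Consider an $M\times M\times M$ product grid in $[0,2]^3$ with spacing at least $\delta\le1$. Let $E$ be a polynomial map of degree at most $6$ in each variable. If the value of $E$ has norm at most $\xi$ at more than $18M^2$ grid points, then $\|E\|=O(\delta^{-18}\xi)$.
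\end{proposition}
\begin{proof}
Mark these points. First discard each grid line in the third direction that has at most six marked points. This removes at most $6M^2$ marked points. Next discard each plane with fixed first coordinate that has at most six remaining lines. This removes at most $6M^2$ more. Over $6M^2$ marked points remain, so at least seven planes remain.

We thus have seven planes, each containing seven lines, each containing seven marked points. By Lagrange interpolation, the coefficients of a univariate polynomial of degree at most six are bounded by $O(\delta^{-6})$ times its largest absolute value at seven $\delta$-separated points of $[0,2]$. Applying this bound in the third, second and first variables in turn proves the claim.
\end{proof}

\end{document}
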